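\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.3cm]{geometry}
\newcommand{\bs}{\boldsymbol}
\newcommand{\eps}{\varepsilon}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title[How many equations are needed?]{Queues with retrials on a dynamically evolving graph:\\ how many equations are needed?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Mandjes, Starreveld and Bekker evaluate the loss probability and the mean queue lengths in a network of $n$ infinite-server queues, with $K$ independently failing blocks of links, by solving $n2^K$ linear equations. We show that if blocked clients may retry and $n\geqslant K+4$, then in the worst case $S=(n-K-3)(2^K-1)$ equations are needed even for a crude approximation. We obtain (a)~a network with $K$ unreliable links, further reliable links, and widely separated rates, whose loss probability moves $S$ times between almost $0$ and almost $1$ as the links are sped up. No network does so more than $n(2^K-1)$ times. Hence a linear system with a matrix affine in the speed needs $S$ equations to guarantee a given error below $1/2$ at all speeds. We also obtain (b)~the same lower bound for constant-coefficient linear differential equations that approximate the time-dependent means within a given factor, and (c)~PSPACE-hardness of approximating the loss probability, when blocks may contain several links and rates are given in binary. Without retrials the loss probability is monotone in the speed, and $\lceil1/\eps\rceil^2$ equations approximate it within $\eps$, whatever the size of the network.
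\end{abstract}

\maketitle

\section{Introduction}

A network whose links fail and are repaired can be analyzed by recording the state of the links along with the positions of the clients. The description is then Markovian, but every independently failing link doubles its size. One would hope that a quantity as coarse as the fraction of lost clients can be captured by a much smaller system of equations. This paper determines how much smaller such a system can be in the worst case.

We work in the model of Mandjes, Starreveld and Bekker \cite{MSB}. Clients travel between $n$ infinite-server queues, over links that are grouped into $K$ independent on/off blocks. A client who finds a link down is either lost or stays put and retries. In \cite{MSB} the mean queue lengths and the loss probability are expressed through linear systems of dimension $n2^K$. That paper also lets the speed $\gamma$ of the link process grow, and obtains a limit in which the means obey just $n$ equations. It treats the case that all blocked clients are lost first, and then extends the analysis to retrials.

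We ask what can be achieved between $n$ and $n2^K$ equations. Write $\omega(\gamma)$ for the loss probability at speed $\gamma$, let $n\geqslant K+4$, and put
\[S:=(n-K-3)(2^K-1).\]
Links that never fail are allowed, and are not counted in $K$.

\begin{itemize}
\item[$\circ$] Our main result is a network with retrials, in which every block is a single link, such that $\omega(\gamma)$ moves $S$ times between almost $0$ and almost $1$. The number of such swings never exceeds $n(2^K-1)$. It follows that, for any fixed error below $1/2$, the worst-case size of a linear system (with a matrix affine in $\gamma$) that approximates $\omega$ at all speeds lies between $S$ and $n(2^K-1)$. The ratio of these bounds tends to $1$ as $n/K\to\infty$. The lower bound $S$ also holds, at one fixed speed, for constant-coefficient linear differential equations that approximate the time-dependent means within a given factor.

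\item[$\circ$] The rates in that example are extremely far apart. If blocks may contain several links, then $O(K)$ nodes and integer rates of $O(K^2)$ binary digits already produce $\Omega(2^{K/2})$ swings between $\gamma=1$ and $\gamma=2$. With such blocks, and rates given in binary, it is PSPACE-hard to decide whether $\omega(1)$ is close to $0$ or close to $1$.

\item[$\circ$] Retrials are essential for the swings. If every blocked client is lost, then $1-\omega$ is completely monotone, and $\omega$ can be approximated within $\eps$ by $\lceil1/\eps\rceil^2$ equations, irrespective of $n$ and $K$.
\end{itemize}

The idea of the main example is as follows. Read the state $x$ of the links as a binary number $j(x)$, and give it a probability of order $R^{-j(x)}$, with $R$ large. A client runs laps through the network. We arrange that the number of laps completed before $x$ changes is roughly proportional to $R^{2\min\{j(x),j\}}$, for a threshold $j$ that depends on $\gamma$. Almost all laps are then run in the single state with $j(x)=j$, and the loss probability reveals the parity of $j$. Each additional node makes the threshold sweep once more through all $2^K$ values.

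The closest earlier examples that we know concern stability. Lawley, Mattingly and Reed \cite[Example 3.3]{LMR} construct a randomly switched linear system in dimension $2k$ that is unstable in $k$ separate windows of switching rates. Cappelletti, Howells and Xu \cite{CHX} obtain arbitrarily many such transitions for switching reaction networks. These examples place rescaled subsystems side by side, so that the number of transitions they exhibit is proportional to the size of the system. In ours the number of swings is exponential in the number of links, and asymptotically as large as possible. Owen and Horowitz \cite{OH} bound the logarithmic sensitivity of a Markov chain to a parameter by means of the Markov chain tree theorem, and attain an exponential bound through nested time scales. We use both ingredients. Their result concerns steepness rather than oscillation, and their components interact, whereas our blocks are independent of each other and of the clients. Our mixture of delays of very different lengths is in the spirit of trap models \cite{BOU}, and counting sign changes to bound a degree is classical in approximation theory.

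On the computational side, Akrida et al.\ \cite{AKR} prove that computing the expected earliest arrival time in a stochastic temporal graph exactly is \#P-hard. Papadimitriou \cite{PAP} proves PSPACE-hardness for a traveller who chooses a route through a graph with random failures. Our clients make no decisions. Related moment equations, again indexed by all states of the environment, appear in \cite{FMP}. We are not aware of earlier lower bounds on the size of approximating systems for these networks.

\medskip

Section 2 fixes the model and gives the upper bound. The main example and its two consequences are in Section 3. Section 4 deals with rates of polynomial length, and Section 5 with the model without retrials. Section 6 lists what remains open.

\section{Model description}

We first recall the model of \cite{MSB}, including the retrials of its Section 5.2, and then specify the approximations that we consider.

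\medskip

Clients arrive at node $i\in\{1,\ldots,n\}$ in a Poisson stream of rate $\lambda_i$, with $\bar\lambda:=\sum_i\lambda_i>0$. A client at node $i$ leaves the network at rate $\mu_{i0}$, and attempts to move to node $j$ at rate $\mu_{ij}$. The directed graph of positive rates $\mu_{ij}$ is strongly connected, and some $\mu_{i0}$ is positive.

Each link is either \emph{reliable}, meaning always up, or belongs to one of $K\geqslant1$ blocks. In the notation of \cite{MSB} the reliable links form an extra block with failure rate zero; see also Remark \ref{rel}. The blocks evolve independently. Block $k$ is repaired at rate $\gamma q_0^{(k)}>0$ and fails at rate $\gamma q_1^{(k)}>0$, where $\gamma>0$ is the \emph{speed}. We identify the background state with the set $x\subseteq\{1,\ldots,K\}$ of blocks that are up. The background process has generator $\gamma\bs Q$ and starts in its invariant law $\bs\pi$, under which block $k$ is up with probability $\pi^{(k)}$. An attempt to use a link that is up succeeds. If the link from $i$ to $j$ is down, then the client is lost with probability $f_{ij}$, and otherwise stays at $i$.

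The position of one client and the background state together form a transient Markov chain on $n2^K$ states. Its subgenerator is $-\mathcal N(\gamma)$, where
\[\mathcal N(\gamma)=\mathcal N_0-\gamma\,I_n\otimes\bs Q\]
and $\mathcal N_0$ does not depend on $\gamma$. With $\bs\sigma$ the column vector of loss rates, the loss probability is
\begin{equation}\label{om}
\omega(\gamma)=\bar\lambda^{-1}(\bs\lambda\otimes\bs\pi)\,\mathcal N(\gamma)^{-1}\bs\sigma.
\end{equation}
Let $M_i(t)$ be the number of clients at node $i$ at time $t$, the network starting empty. The means ${\mathbb E}M_i(t)$ are sums of entries of the solution of
\begin{equation}\label{ode}
\bs v'(t)=\bs\lambda\otimes\bs\pi-\bs v(t)\,\mathcal N(\gamma),\qquad \bs v(0)=\bs0.
\end{equation}

\medskip

A \emph{linear model of order $d$} is a function
\[r(\gamma)=r_0+\bs u\,(F_0+\gamma F_1)^{-1}\bs w\]
with real coefficients, where the $d\times d$ matrix $F_0+\gamma F_1$ is invertible at the speeds under consideration. The coefficients may depend on the network in any way. Every projection of (\ref{om}) onto subspaces that do not depend on $\gamma$ has this form, for instance an aggregation of background states with fixed weights.

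For $\eps\in(0,\frac12)$, we say that $\omega$ has $h$ \emph{$\eps$-swings} if there is a monotone sequence of $h+1$ speeds along which $\omega$ is alternately above $1-\eps$ and below $\eps$, starting with either.

The degree of a rational function is the larger of the degrees of its numerator and denominator in lowest terms. In the identity
\[\bs u\,(F_0+\gamma F_1)^{-1}\bs w=-\det\begin{pmatrix}F_0+\gamma F_1&\bs w\\ \bs u&0\end{pmatrix}\Big/\det(F_0+\gamma F_1)\]
both determinants have degree at most ${\rm rank}\,F_1$. A linear model of order $d$ therefore has degree at most $d$, and $\omega$ has degree at most ${\rm rank}(I_n\otimes\bs Q)=n(2^K-1)$. Conversely, a real rational function of degree $d$ that is bounded on $(0,\infty)$ is a linear model of order $d$: subtract its limit at infinity, and use the companion matrix of its denominator. Finally, a nonconstant rational function of degree $d$ takes the value $\frac12$ at most $d$ times. With the intermediate value theorem this gives the following.

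\begin{proposition}\label{P1}
Let $\eps\in(0,\frac12)$. In every network, $\omega$ is a linear model of order at most $n(2^K-1)$, and has at most $n(2^K-1)$ $\eps$-swings. If $\omega$ has $h$ $\eps$-swings in an interval, then every linear model $r$ with $|r-\omega|\leqslant\frac12-\eps$ on that interval has order at least $h$. Every rational function with this property has degree at least $h$.
\end{proposition}

\section{Lower bounds on the number of equations}

In this section we construct the main example. After an estimate that singles out one background state, we treat the loss probability and then the first moment.

\subsection{The network}
Let $n\geqslant K+4$, and put $m:=n-K-2\geqslant2$ and $J:=2^K-1$, so that $S=(m-1)J$. The construction has parameters $R\geqslant2$, $H>0$ and $\eta\in(0,1)$. Throughout this section, the constants implied by $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ depend on $K$ and $m$ only. Define
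\[\pi^{(k)}:=R^{-2^{k-1}},\qquad \Lambda:=R^{2J},\qquad \theta_i:=\Lambda^{-i}\quad(i=0,\ldots,m-1).\]
Let $\beta_i$ be the numbers $\Lambda^{-\lfloor i/2\rfloor}$, normalized so that they sum to $1$ over the even $i$, and also over the odd $i$. Both normalizing sums lie in $[1,\frac43]$, so $\beta_i\asymp\Lambda^{-\lfloor i/2\rfloor}$.

The nodes are $c_1,\ldots,c_K$, two nodes $a$ and $b$, and \emph{delay nodes} $z_0,\ldots,z_{m-1}$. Clients arrive at $c_1$ only, at rate $1$. With $c_{K+1}:=b$, the positive rates are as follows.
\[
\begin{array}{lll}
\text{move}&\text{rate}&\text{link}\\ \hline
c_k\to c_{k+1}&H&\text{reliable}\\
c_k\to a&H\big((\pi^{(k)})^{-2}-1\big)&\text{block }k\\
a\to z_i\ \ (i\text{ even})&H\beta_i&\text{reliable}\\
b\to z_i\ \ (i\text{ odd})&H\beta_i&\text{reliable}\\
z_i\to c_1&\theta_i&\text{reliable}\\
\text{departure from }a\text{ or }b&H\eta R^{-1/2}&
\end{array}
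\]
Block $k$ is thus a single link, which we call link $k$. We take $q_0^{(k)}=\pi^{(k)}$ and $q_1^{(k)}=1-\pi^{(k)}$. A client blocked at link $1$ is lost with probability $\eta/(R^2-1)$, so that the loss rate at $c_1$ is $H\eta$ while link $1$ is down. Clients blocked at the other links always retry.

A \emph{lap} runs from one entry into $c_1$ to the next. We shall take $H$ large and $\eta$ small, so that a client runs many laps and spends nearly all of each lap in a delay node. Put $j(x):=\sum_{k\in x}2^{k-1}$, a bijection from the background states to $\{0,\ldots,J\}$. Then
\[\pi(x)\asymp\prod_{k\in x}\pi^{(k)}=R^{-j(x)}.\]
If $\eta=0$ and the background stays in $x$, a lap passes through $b$ with probability $p(x):=R^{-2j(x)}$, and otherwise through $a$. It visits $z_i$ with probability
\[\beta_i(x):=\begin{cases}(1-p(x))\,\beta_i&\text{if $i$ is even},\\ p(x)\,\beta_i&\text{if $i$ is odd}.\end{cases}\]

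\subsection{Selecting a background state}
For $s>0$ let $\delta_i(s):=s/(s+\theta_i)$, the probability that an exponential clock of rate $s$ rings during a stay at $z_i$. Define
\[A(s):=\sum_{i\text{ even}}\beta_i\delta_i(s),\qquad B(s):=\sum_{i\text{ odd}}\beta_i\delta_i(s),\]
\[D(x,s):=\sum_i\beta_i(x)\delta_i(s)=(1-p(x))A(s)+p(x)B(s).\]
We evaluate these at the points $s_\ell:=R^{-2\ell}$, for $\ell=0,\ldots,S$. Write $\ell=iJ+h$ with $0\leqslant i\leqslant m-2$ and $0\leqslant h\leqslant J$, and put
\[j_\ell:=h\ \text{ if $i$ is even},\qquad j_\ell:=J-h\ \text{ if $i$ is odd}.\]
When $\ell$ has two such representations they give the same value. The sequence $j_\ell$ runs up and down between $0$ and $J$ in unit steps, starting at $0$. In particular $j_\ell$ has the parity of $\ell$. Let $x_\ell$ be the state with $j(x_\ell)=j_\ell$. Then
\begin{equation}\label{par}
1\notin x_\ell\quad\Longleftrightarrow\quad\ell\text{ is even}.
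\end{equation}

Fix $\ell=iJ+h$, and note that $s_\ell=\theta_iR^{-2h}\in[\theta_{i+1},\theta_i]$. For $g=0,\ldots,m-1$ we have $\beta_g\delta_g(s_\ell)\asymp t_g$, where
\[t_g:=s_\ell\Lambda^{\lceil g/2\rceil}\ \text{ for }g\leqslant i,\qquad t_g:=\Lambda^{-\lfloor g/2\rfloor}\ \text{ for }g\geqslant i+1.\]
The $t_g$ are nondecreasing in the first range and nonincreasing in the second. Moreover, whenever the indices are in range,
\[t_i=\Lambda^{-\lfloor i/2\rfloor}R^{-2h}\geqslant t_{i+2},\qquad t_{i-1}=R^{-2h}\,t_{i+1}\leqslant t_{i+1}.\]
So $t_i$ and $t_{i+1}$ are the largest terms of their respective parities. If $i$ is even, then $A/B\asymp t_i/t_{i+1}=R^{-2h}$. If $i$ is odd, then $A/B\asymp t_{i+1}/t_i=R^{2h}/\Lambda$. In both cases $A(s_\ell)\asymp R^{-2j_\ell}B(s_\ell)$.

Since $1-p(x)\geqslant\frac34$ for $x\neq\emptyset$, while $D(\emptyset,s)=B(s)$, it follows that for all $x$
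\begin{equation}\label{D}
D(x,s_\ell)\asymp B(s_\ell)\,R^{-2\min\{j(x),\,j_\ell\}}.
\end{equation}
Using $2\min\{j,j'\}=j+j'-|j-j'|$, we arrive at the estimate on which both lower bounds rest:
\begin{equation}\label{peak}
\frac{\pi(x)}{D(x,s_\ell)}\asymp R^{-|j(x)-j_\ell|}\,\frac{\pi(x_\ell)}{D(x_\ell,s_\ell)}.
\end{equation}

\subsection{Loss probability}
Fix $\ell$ and take $\gamma=s_\ell$. We abbreviate $\delta_i:=\delta_i(\gamma)$, $B:=B(\gamma)$ and $D(x):=D(x,\gamma)$.

\medskip

$\circ$ \emph{The background during one lap.} Let $P_i$ be the transition matrix of the background process over an independent exponential time of rate $\theta_i$, and put
\[P(x,y):=\sum_i\beta_i(x)P_i(x,y).\]
This stochastic matrix has positive entries. Let $\nu$ be its invariant law. We will show that $\nu$ is concentrated on $x_\ell$.

Because $q_0^{(k)}+q_1^{(k)}=1$, each link $k$ can be viewed as being resampled at rate $\gamma$, after which it is up with probability $\pi^{(k)}$. A given link is resampled during a stay at $z_i$ with probability $\delta_i$. A move from $x$ to $y\neq x$ requires that some link is resampled, and that all links in $y\setminus x$ are resampled and end up in the `up' state. A move to a proper subset of $x$ occurs if a fixed link of $x$ is resampled and all resampled links end in the `down' state. Therefore
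\begin{equation}\label{b1}
P_i(x,y)\leqslant K\delta_i\prod_{k\in y\setminus x}\pi^{(k)}\quad(y\neq x),\qquad\quad \sum_{y\subsetneq x}P_i(x,y)\geqslant2^{-K}\delta_i\quad(x\neq\emptyset).
\end{equation}

We also need lower bounds for upward moves. If $\theta_i\geqslant\gamma$, consider the event that exactly one resampling takes place during the stay. For $k\notin x$ it gives
\begin{equation}\label{b2}
P_i(x,x\cup\{k\})\geqslant\frac{\gamma}{K\gamma+\theta_i}\cdot\frac{\theta_i}{K\gamma+\theta_i}\,\pi^{(k)}\gtrsim\delta_i\,\pi^{(k)}.
\end{equation}
If $\theta_i\leqslant\gamma$, then all links are resampled with probability $\prod_{k=1}^Kk\gamma/(k\gamma+\theta_i)\geqslant1/(K+1)$, so that for all $y$
\begin{equation}\label{b3}
P_i(\emptyset,y)\gtrsim\delta_i\,\pi(y).
\end{equation}

\medskip

$\circ$ \emph{An upper bound at every state.} Put $\tilde P(x,y):=P(x,y)/D(x)$ for $y\neq x$, and $\phi(x):=\nu(x)D(x)$. The balance equations of $\nu$ become
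\begin{equation}\label{bal}
\phi(y)\sum_{x\neq y}\tilde P(y,x)=\sum_{x\neq y}\phi(x)\tilde P(x,y).
\end{equation}
Averaging (\ref{b1}) with the weights $\beta_i(x)$ yields
\begin{equation}\label{b4}
\tilde P(x,y)\leqslant K\prod_{k\in y\setminus x}\pi^{(k)},\qquad\quad\sum_{y\subsetneq x}\tilde P(x,y)\geqslant2^{-K}\quad(x\neq\emptyset).
\end{equation}

The Markov chain tree theorem \cite{AT} states that the invariant measure of a finite irreducible chain is proportional to $W(\cdot)$, where $W(x)$ is the sum, over all spanning trees directed towards $x$, of the product of the transition rates along the edges. We apply it to the rates $\tilde P$. Letting every nonempty state point to one of its proper subsets always produces a tree directed towards $\emptyset$. Hence $W(\emptyset)\gtrsim1$, by the second bound in (\ref{b4}). A tree directed towards $x$ contains a path from $\emptyset$ to $x$, and each $k\in x$ is added on some edge of that path. Hence $W(x)\lesssim\prod_{k\in x}\pi^{(k)}$, by the first bound. We conclude that
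\begin{equation}\label{up}
\phi(x)\lesssim\pi(x)\,\phi(\emptyset)\qquad\text{for all }x.
\end{equation}

\medskip

$\circ$ \emph{A lower bound at $x_\ell$.} Choose an odd $i$ with $\beta_i\delta_i\geqslant B/m$. If $x\subseteq x_\ell$, then $j(x)\leqslant j_\ell$, and (\ref{D}) gives $D(x)\asymp p(x)B$. For these $x$, and all $y\neq x$,
\[\tilde P(x,y)\geqslant\frac{p(x)\beta_iP_i(x,y)}{D(x)}\gtrsim\frac{P_i(x,y)}{\delta_i}.\]
So there is a path from $\emptyset$ to $x_\ell$, of at most $K$ steps, along which the product of the rates $\tilde P$ is $\gtrsim\pi(x_\ell)$. If $\theta_i\geqslant\gamma$, add the elements of $x_\ell$ one by one and use (\ref{b2}). Otherwise take a single step and use (\ref{b3}). (For $x_\ell=\emptyset$ the path is empty.) By (\ref{b4}) the total rate out of any state is $\lesssim1$, so (\ref{bal}) gives $\phi(y)\gtrsim\phi(x)\tilde P(x,y)$ for every step of the path. Thus
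\begin{equation}\label{low}
\phi(x_\ell)\gtrsim\pi(x_\ell)\,\phi(\emptyset).
\end{equation}
By (\ref{up}), (\ref{low}) and (\ref{peak}), every $x\neq x_\ell$ satisfies
\[\frac{\nu(x)}{\nu(x_\ell)}\lesssim\frac{\pi(x)/D(x)}{\pi(x_\ell)/D(x_\ell)}\lesssim\frac1R,\]
and therefore
\begin{equation}\label{conc}
\nu(x_\ell)=1-O(1/R).
\end{equation}

\medskip

$\circ$ \emph{From laps to losses.} Keep $R$ and $\eta$ fixed and let $H\to\infty$. In one lap the mean time spent outside the delay nodes is at most $(K+1)/H$, so the probability that a link changes during that time tends to $0$. In the limit, a lap started in state $x$ ends in a loss, or in a regular departure, with respective probabilities
\[L_\eta(x)=\frac{\eta}{1+\eta}1_{\{1\notin x\}},\qquad E_\eta(x)=(1-L_\eta(x))\frac{\eta R^{-1/2}}{1+\eta R^{-1/2}}.\]
It is followed by a lap started in $y$ with probability $P_\eta(x,y):=(1-L_\eta(x)-E_\eta(x))P(x,y)$. All row sums of $P_\eta$ are below $1$. With $\bs g:=\bs\pi(I-P_\eta)^{-1}$ we thus have
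\[\lim_{H\to\infty}\omega(s_\ell)=\bs gL_\eta,\qquad \bs gL_\eta+\bs gE_\eta=1.\]
The second identity shows that the total mass $|\bs g|$ is at least $1/(2\eta)$. Divide $\bs g=\bs\pi+\bs gP_\eta$ by $|\bs g|$. As $\eta\downarrow0$, every limit point of $\bs g/|\bs g|$ is invariant for $P$, and so equals $\nu$. Writing $\nu_0:=\nu(\{x:1\notin x\})$, we obtain
\[\lim_{\eta\downarrow0}\lim_{H\to\infty}\omega(s_\ell)=\lim_{\eta\downarrow0}\frac{\bs gL_\eta}{\bs gL_\eta+\bs gE_\eta}=\frac{\nu_0}{\nu_0+R^{-1/2}}.\]
By (\ref{par}) and (\ref{conc}), this is $1-O(R^{-1/2})$ for even $\ell$, and $O(R^{-1/2})$ for odd $\ell$.

There are only $S+1$ values of $\ell$. Given $\eps$, we can therefore choose first $R$, then $\eta$, and then $H$, such that $\omega(s_\ell)>1-\eps$ for all even $\ell$ and $\omega(s_\ell)<\eps$ for all odd $\ell$. Together with Proposition \ref{P1}, this proves our main result.

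\begin{proposition}\label{P2}
Let $K\geqslant1$, $n\geqslant K+4$ and $\eps\in(0,\frac12)$. There is a network with retrials, with $n$ nodes and $K$ blocks of one link each, whose loss probability has
\[S=(n-K-3)(2^K-1)\]
$\eps$-swings. Every linear model $r$ with $\sup_{\gamma>0}|r(\gamma)-\omega(\gamma)|\leqslant\frac12-\eps$ has order at least $S$.
\end{proposition}

The constant $\frac12$ has error at most $\frac12$ in every network, and order $n(2^K-1)$ gives error zero. In the worst case, any guarantee better than the trivial one thus costs at least a fraction $1-(K+3)/n$ of the order that suffices for the exact answer.

\begin{remark}\label{rel}
Reliable links can be avoided at the price of more blocks. Give them repair rate $1$ and a small failure rate. Expression (\ref{om}) is continuous in this failure rate at $0$, so the $S$ swings persist. These links may form one extra block, or one block each. For $m=2$ the latter choice gives a network of $2K+4$ links, all failing independently, with $2^K-1$ swings. \hfill$\Diamond$
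\end{remark}

\begin{remark}
The scaling in \cite[Section 4]{MSB} has $\gamma=N^\alpha$, and its scaling of $\bs\lambda$ does not affect $\omega$. Multiplying all $\mu_{ij}$ and $\mu_{i0}$ by a constant multiplies the speeds $s_\ell$ by that constant. If it is large, each resulting speed is within a factor close to $1$ of some $N^\alpha$ with $N$ an integer. All $S$ swings then occur along the sequence of systems that converges to the scaling limit. \hfill$\Diamond$
\end{remark}

\subsection{First moment}
The same construction shows that the differential equations (\ref{ode}) cannot be much reduced, even at one fixed speed. The role of $\gamma$ is now played by the Laplace variable. Since the background is stationary and the arrival rate is $1$,
\[\Gamma_i(s):=s\int_0^\infty{\rm e}^{-st}\,{\mathbb E}M_i(t)\,{\rm d}t\]
is the expected time that one client spends at node $i$, discounted at rate $s$. It is a sum of entries of $(\bs\lambda\otimes\bs\pi)(sI+\mathcal N(\gamma))^{-1}$. For $s>0$ it is therefore continuous in $(\gamma,\eta)$ at $(0,0)$.

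At $\gamma=\eta=0$ the background is frozen in a state $x$ drawn from $\bs\pi$, and given $x$ the laps are i.i.d. As $H\to\infty$, the Laplace transform of the length of a lap tends to $1-D(x,s)$. The expected discounted number of laps thus tends to $1/D(x,s)$. The expected discounted time per lap in $\{a,b\}$, multiplied by $H$, tends to $1$. The corresponding limit for $c_1$ is $1$ if $1\notin x$, and $R^{-2}$ if $1\in x$. Hence $\rho(s):=\Gamma_{c_1}(s)/(\Gamma_a(s)+\Gamma_b(s))$ satisfies
\[\lim_{H\to\infty}\ \lim_{\gamma,\eta\downarrow0}\rho(s)=\sum_x\frac{\pi(x)}{D(x,s)}\big(1_{\{1\notin x\}}+R^{-2}1_{\{1\in x\}}\big)\Big/\sum_x\frac{\pi(x)}{D(x,s)}.\]
By (\ref{par}) and (\ref{peak}), at $s=s_\ell$ this is $1-O(1/R)$ for even $\ell$, and $O(1/R)$ for odd $\ell$. Given $C>1$, choose $R$, then $H$, and then $\gamma,\eta>0$, such that
\begin{equation}\label{rho}
\rho(s_\ell)>\frac12\quad(\ell\text{ even}),\qquad\quad\rho(s_\ell)<\frac1{2C^4}\quad(\ell\text{ odd}).
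\end{equation}

Now let $\bs y(t)\in{\mathbb R}^d$ solve $\bs y'(t)=\bs e+\bs y(t)F$, for a constant vector $\bs e$, a constant matrix $F$ and any initial value. Suppose that there are constant vectors $\bs w_i$ such that
\begin{equation}\label{appr}
C^{-1}\,{\mathbb E}M_i(t)\leqslant\bs y(t)\bs w_i\leqslant C\,{\mathbb E}M_i(t)\qquad\text{for all nodes $i$ and all }t\geqslant0.
\end{equation}
Define $\tilde\Gamma_i$ as $\Gamma_i$, with $\bs y(t)\bs w_i$ in place of ${\mathbb E}M_i(t)$. As $\bs y(t)\bs w_i$ is bounded, $\tilde\Gamma_i$ is analytic for ${\rm Re}\,s>0$. For large $s$ it equals $(s\bs y(0)+\bs e)(sI-F)^{-1}\bs w_i$. So $\det(sI-F)\,\tilde\Gamma_i(s)$ agrees, for all $s>0$, with a polynomial of degree at most $d$.

By (\ref{appr}), $\tilde\Gamma_i$ is within a factor $C$ of $\Gamma_i$ on $(0,\infty)$. By (\ref{rho}), the continuous function
\[\tilde\Gamma_{c_1}(s)-\frac1{2C^2}\big(\tilde\Gamma_a(s)+\tilde\Gamma_b(s)\big)\]
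is then alternately positive and negative at $s_0,\ldots,s_S$. Its product with $\det(sI-F)$ is a nonzero polynomial of degree at most $d$ with at least $S$ zeros. We have proved the following.

\begin{proposition}\label{P3}
Let $K\geqslant1$, $n\geqslant K+4$ and $C>1$. There are a network with retrials, with $n$ nodes and $K$ blocks of one link each, and a speed, such that every constant-coefficient system $\bs y'=\bs e+\bs yF$ satisfying {\rm(\ref{appr})} has dimension at least $(n-K-3)(2^K-1)$.
\end{proposition}

\section{Rates of polynomial length}

The delays in Section 3 span a factor $R^{2S}$, and the lower bounds there concern linear systems only. In this section we use rates with polynomially many digits, and we also consider arbitrary algorithms. Blocks may now contain several links. The idea is that a client, although unable to change a block, can wait until it has a desired value. Blocks on much slower time scales are unlikely to change in the meantime, so the links can serve as a memory.

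\subsection{Programs}
A \emph{program} has registers $y_1,\ldots,y_K$, initially independent fair bits, and a parameter $\varrho\in[\frac13,\frac25]$. It consists of finitely many instructions, one of which is the starting point and none of which is its own successor. There are two terminal instructions, \emph{accept} and \emph{reject}. The others are of three types.
\begin{itemize}
\item[$\circ$] \emph{Toss}: go to one of two successors (possibly equal), each with probability $\frac12$.
\item[$\circ$] \emph{Read $k$}: go to one of two successors, according to the value of $y_k$.
\item[$\circ$] \emph{Shake $k$}: keep $y_1,\ldots,y_{k-1}$, flip $y_k$ with probability $\varrho$, replace $y_{k+1},\ldots,y_K$ by independent fair bits, and go to the successor.
\end{itemize}
By ${\rm set}(k,v)$ we mean: read $k$, and as long as $y_k\neq v$, shake $k$ and read $k$ again. This takes $O(1)$ steps on average. It makes $y_k=v$ and preserves $y_1,\ldots,y_{k-1}$.

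We turn a program into a network. First, on the branch $y_k=1$ of every read, insert a new toss with two equal successors. This ensures that the unreliable links below join pairs of nodes that are not otherwise linked. Take an integer $R\geqslant2$, and put $H:=R^{K+1}$ and $q_0^{(k)}=q_1^{(k)}:=R^k$. There is a node for every instruction, and clients arrive at rate $1$ at the starting point.
\begin{itemize}
\item[$\circ$] A toss has rate $H$ to each successor, over reliable links.
\item[$\circ$] Read $k$ has rate $H$ to its successor for $y_k=0$, over a reliable link. It has rate $RH$ to its successor for $y_k=1$, over a link in block $k$ on which blocked clients always retry.
\item[$\circ$] Shake $k$ has rate $R^k$ to its successor, over a reliable link.
\item[$\circ$] At reject, clients leave at rate $H$. Accept is joined to a new partner node by a link in block $K$, with rate $H$ in both directions, on which blocked clients are lost.
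\end{itemize}
To make the network strongly connected we add a hub, joined to all other nodes by reliable links with rate $1$ in both directions.

Let $\gamma\in[1,2]$ and $\varrho=\gamma/(2\gamma+1)$. We compare one step of the program with one move of a client, identifying $y_k$ with the state of block $k$. The constants below are absolute.

At a nonterminal instruction the client moves to the hub with probability at most $1/R$, so we may ignore the hub at that cost. The total flip rate of the blocks is at most $4R^K$. During a toss or a read, some block therefore flips with probability at most $4/R$. With the blocks frozen, a read goes to the wrong successor with probability at most $1/R$.

During shake $k$, one of the blocks $1,\ldots,k-1$ flips with probability at most $4/R$. View each block $k'$ as being replaced by a fresh fair bit at rate $2\gamma R^{k'}$. Some block $k'>k$ escapes replacement with probability at most $\sum_{k'>k}R^{k-k'}/2\leqslant1/R$. Block $k$ ends in the opposite state with probability $\frac12\cdot2\gamma/(2\gamma+1)=\varrho$, independently of the fresh bits of the other blocks. From any common state, the two steps can thus be coupled to agree except with probability $O(1/R)$.

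At reject the client leaves with probability $1-O(1/R)$. At accept and its partner, block $K$ goes down within mean time $R^{-K}$, and an attempt precedes its repair with probability at least $\frac12$. Without the hub the mean time until loss is thus $O(R^{-K})$, and so the client is lost with probability $1-O(1/R)$.

Let $T\geqslant1$ bound the expected number of steps of the program. Summing the coupling errors over these steps gives
\begin{equation}\label{sim}
\big|\,\omega(\gamma)-{\mathbb P}(\text{the program accepts})\,\big|=O(T/R),\qquad\gamma\in[1,2].
\end{equation}
The number of nodes is linear in the number of instructions. All rates $\lambda_i$, $\mu_{ij}$, $q_0^{(k)}$ and $q_1^{(k)}$ are integers not exceeding $R^{K+2}$.

\subsection{Swings in a bounded range of speeds}
Fix $\eps\in(0,\frac12)$, let $K$ be large, and put $U:=2^{K-2}$. We store an integer $Z\in\{0,\ldots,U\}$ as $Z/U=\sum_{k=1}^{K-1}2^{1-k}y_k$. To add $1$, find the largest $k\leqslant K-1$ with $y_k=0$, and perform ${\rm set}(k,1),{\rm set}(k+1,0),\ldots,{\rm set}(K-1,0)$ in this order. The final parts of these sequences can be shared, so $O(K)$ instructions suffice. Subtracting $1$ is symmetric.

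The program sets $y_1,\ldots,y_{K-1}$ to $0$, in this order, and then repeats the following round.
\begin{itemize}
\item[(i)] Draw a bit $\xi$ with mean $Z/U$. If $y_1=1$, take $\xi=1$. Otherwise use tosses to select $k\in\{2,\ldots,K-1\}$ with probability $2^{1-k}$, and take $\xi=y_k$, or $\xi=0$ if no $k$ is selected.
\item[(ii)] Draw a bit $\zeta$ with mean $\varrho$, by testing whether shake $K$ changes $y_K$.
\item[(iii)] Replace $Z$ by $Z-\xi+\zeta$. Then stop with probability $U^{-3}$, using $3(K-2)$ tosses.
\end{itemize}
The bits $\xi$ and $\zeta$ are remembered by branching. Let $h$ be the largest integer with $4^h\leqslant\eps U/4$. On stopping, the program accepts if $y_{h+1}=1$, that is, if $\lfloor2^hZ/U\rfloor$ is odd, and rejects otherwise. It has $O(K)$ instructions, and $T=O(KU^3)$.

The process $Z$ is an Ehrenfest urn. It evolves as the number of ones among $U$ bits, of which in each round a uniformly chosen one is replaced by a fresh bit with mean $\varrho$. A given bit is never chosen with probability at most $\sum_{t\geqslant1}U^{-3}(1-1/U)^t\leqslant U^{-2}$. The final value of $Z$ is therefore within $1/U$ in total variation of a binomial variable with parameters $U$ and $\varrho$. If $\varrho=(i+\frac12)2^{-h}$ for an integer $i$, Chebyshev's inequality gives
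\[{\mathbb P}\big(\lfloor2^hZ/U\rfloor\neq i\big)\leqslant\frac{4^h+1}{U}\leqslant\frac\eps2.\]
As $\gamma$ increases from $1$ to $2$, $\varrho$ increases from $\frac13$ to $\frac25$, passing at least $2^h/15-1$ consecutive points of this form. Since $2^h>\sqrt\eps\,2^{K/2}/8$, and since some $R=2^{O(K)}$ makes the error in (\ref{sim}) smaller than $\eps/2$, we obtain the following.

\begin{proposition}\label{P4}
Fix $\eps\in(0,\frac12)$. For all large $K$ there is a network with retrials, with $O(K)$ nodes, $K$ blocks that may contain several links, and integer rates of $O(K^2)$ binary digits, whose loss probability has at least $\sqrt\eps\,2^{K/2}/120-2$ $\eps$-swings in $[1,2]$. Every linear model with error at most $\frac12-\eps$ on $[1,2]$ has at least that order.
\end{proposition}

\subsection{Computational hardness}
Consider a formula $\mathsf Q_1y_1\cdots\mathsf Q_Ky_K\,\Phi(y_1,\ldots,y_K)$, where each $\mathsf Q_k$ is $\exists$ or $\forall$ and $\Phi$ is in conjunctive normal form. Deciding whether such a formula is true is PSPACE-complete \cite{SM}. The usual depth-first evaluation is a program in our sense, starting at ${\rm Down}_1$.
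\begin{itemize}
\item[$\circ$] ${\rm Down}_k$, for $k\leqslant K$: perform ${\rm set}(k,0)$ and go to ${\rm Down}_{k+1}$.
\item[$\circ$] ${\rm Down}_{K+1}$: find the value $v$ of $\Phi$, using one read instruction per occurrence of a literal, and go to ${\rm Up}_K(v)$.
\item[$\circ$] ${\rm Up}_k(v)$, for $k\geqslant1$: if $(\mathsf Q_k,v)$ is $(\exists,\text{true})$ or $(\forall,\text{false})$, or if $y_k=1$, go to ${\rm Up}_{k-1}(v)$. Otherwise perform ${\rm set}(k,1)$ and go to ${\rm Down}_{k+1}$.
\item[$\circ$] ${\rm Up}_0(v)$: accept if $v$ is true, and reject otherwise.
\end{itemize}
By downward induction on $k$, a run from ${\rm Down}_k$ preserves $y_1,\ldots,y_{k-1}$ and reaches ${\rm Up}_{k-1}(v)$, where $v$ is the value of $\mathsf Q_ky_k\cdots\mathsf Q_Ky_K\,\Phi$. The program thus decides the formula with probability one, and $T=O(2^K|\Phi|)$, with $|\Phi|$ the length of $\Phi$. Take for $R$ a sufficiently large constant multiple of $2^K|\Phi|\lceil1/\eps\rceil$. The network can be written down in polynomial time. By (\ref{sim}), $\omega(1)>1-\eps$ if the formula is true, and $\omega(1)<\eps$ if it is false. The number of blocks equals the number of variables, and taking all quantifiers existential gives the satisfiability problem. This proves the next result.

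\begin{proposition}\label{P5}
Fix $\eps\in(0,\frac12)$. For networks with $f_{ij}\in\{0,1\}$, blocks that may contain several links, and integer rates given in binary, it is PSPACE-hard to distinguish $\omega(1)<\eps$ from $\omega(1)>1-\eps$. If for some $c<1$ this can be done in time $2^{cK}$ times a polynomial in the input length, then so can satisfiability of formulas in conjunctive normal form with $K$ variables.
\end{proposition}

The last conclusion would refute the strong exponential time hypothesis, which originates in \cite{IP}.

\section{The model without retrials}

Suppose now that $f_{ij}=1$ for all $i,j$. The links then decide only whether a client survives. We can first generate the route and the jump times that the client would have if all links were up. This route is finite and independent of the background, and the client survives if every link on it is up when needed.

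Condition on the route, and suppose that it uses block $k$ at times $t_1<\cdots<t_h$, with $h\geqslant1$. With $q^{(k)}:=q_0^{(k)}+q_1^{(k)}$, the block is up at all these times with probability
\[\pi^{(k)}\prod_{i=1}^{h-1}\Big(\pi^{(k)}+(1-\pi^{(k)})\,{\rm e}^{-\gamma q^{(k)}(t_{i+1}-t_i)}\Big).\]
As a function of $\gamma>0$, each factor is the Laplace transform of a probability law on $[0,\infty]$. This property is preserved by multiplying over the blocks and averaging over the route. So there is a random variable $\Theta\in[0,\infty]$, whose law does not depend on $\gamma$, such that
\begin{equation}\label{cm}
1-\omega(\gamma)={\mathbb E}\,{\rm e}^{-\gamma\Theta}=\int_0^\infty\gamma\,{\rm e}^{-\gamma t}\,{\mathbb P}(\Theta\leqslant t)\,{\rm d}t.
\end{equation}

Let $V:=\lceil1/\eps\rceil$, and let $\tau_i$ be the $(i-\frac12)/V$ quantile of $\Theta$, for $i=1,\ldots,V$. The empirical distribution function of the $\tau_i$ is within $1/(2V)$ of the distribution function of $\Theta$. By (\ref{cm}), $V^{-1}\sum_i{\rm e}^{-\gamma\tau_i}$ is within $1/(2V)$ of $1-\omega(\gamma)$.

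Next, the function $(1+u/V)^{-V}-{\rm e}^{-u}$ is nonnegative on $[0,\infty)$ and vanishes at $0$ and at infinity. At a stationary point it equals $u\,{\rm e}^{-u}/V$, so it never exceeds $1/({\rm e}V)$. Consequently
\[r(\gamma):=1-\frac1V\sum_{i:\,\tau_i<\infty}\Big(1+\frac{\gamma\tau_i}{V}\Big)^{-V}\]
is within $1/(2V)+1/({\rm e}V)<\eps$ of $\omega(\gamma)$. It is rational, of degree at most $V^2$, and bounded on $(0,\infty)$, hence a linear model by Section 2. We have shown the following.

\begin{proposition}\label{P6}
If all $f_{ij}$ equal $1$, then $1-\omega$ is completely monotone on $(0,\infty)$; in particular $\omega$ is nondecreasing. For every $\eps>0$ there is a linear model $r$ of order at most $\lceil1/\eps\rceil^2$ with $\sup_{\gamma>0}|r(\gamma)-\omega(\gamma)|\leqslant\eps$.
\end{proposition}

This is an existence statement; we make no claim about the cost of finding the $\tau_i$.

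\section{Concluding remarks}

The equations of \cite{MSB} have the same dimension with and without retrials, but the two cases differ sharply in how far they can be reduced. To approximate the loss probability at all speeds, within a fixed error below $\frac12$, a bounded number of linear equations suffices without retrials. With retrials the worst case requires $(1-o(1))\,n(2^K-1)$ equations as $n/K\to\infty$.

Three questions are left open. (i)~Our links have different availabilities or different time scales. We do not know whether exponentially many swings can occur when all links are independent and identically distributed. (ii)~Propositions \ref{P4} and \ref{P5} have been proved only for blocks that may contain several links. (iii)~The recursion of \cite{MSB} for the moments of order $r$ uses $2^K\binom{n+r-1}{r}$ equations in its last step. Our lower bounds concern $r=1$, and do not say how the necessary number grows with $r$.

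{\small
\begin{thebibliography}{99}

\bibitem{AKR} {\sc E. Akrida, G. Mertzios, S. Nikoletseas, C. Raptopoulos, P. Spirakis,} and {\sc V. Zamaraev} (2020). How fast can we reach a target vertex in stochastic temporal graphs? {\it Journal of Computer and System Sciences} {\bf 114}, pp.\ 65--83.

\bibitem{AT} {\sc V. Anantharam} and {\sc P. Tsoucas} (1989). A proof of the Markov chain tree theorem. {\it Statistics \& Probability Letters} {\bf 8}, pp.\ 189--192.

\bibitem{BOU} {\sc J.-P. Bouchaud} (1992). Weak ergodicity breaking and aging in disordered systems. {\it Journal de Physique I} {\bf 2}, pp.\ 1705--1713.

\bibitem{CHX} {\sc D. Cappelletti, A. Howells,} and {\sc C. Xu} (2025). Stability of randomly switching stochastic reaction networks with asymptotically linear transition rates. {\it ArXiv}: {\tt 2507.09421}.

\bibitem{FMP} {\sc D. Fiems, M. Mandjes,} and {\sc B. Patch} (2017). Networks of infinite-server queues with multiplicative transitions. {\it ArXiv}: {\tt 1711.04384}.

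\bibitem{IP} {\sc R. Impagliazzo} and {\sc R. Paturi} (2001). On the complexity of $k$-SAT. {\it Journal of Computer and System Sciences} {\bf 62}, pp.\ 367--375.

\bibitem{LMR} {\sc S. Lawley, J. Mattingly,} and {\sc M. Reed} (2014). Sensitivity to switching rates in stochastically switched ODEs. {\it Communications in Mathematical Sciences} {\bf 12}, pp.\ 1343--1352. {\it ArXiv}: {\tt 1310.2525}.

\bibitem{MSB} {\sc M. Mandjes, N. Starreveld,} and {\sc R. Bekker} (2017). Queues on a dynamically evolving graph. {\it ArXiv}: {\tt 1712.01573}.

\bibitem{OH} {\sc J. Owen} and {\sc J. Horowitz} (2021). Size limits sensitivity in all kinetic schemes. {\it ArXiv}: {\tt 2112.07777}.

\bibitem{PAP} {\sc C. Papadimitriou} (1985). Games against nature. {\it Journal of Computer and System Sciences} {\bf 31}, pp.\ 288--301.

\bibitem{SM} {\sc L. Stockmeyer} and {\sc A. Meyer} (1973). Word problems requiring exponential time. {\it Proceedings of the 5th ACM Symposium on Theory of Computing}, pp.\ 1--9.

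\end{thebibliography}}

\end{document}
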